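# COORDINATEWISE INERTIA ACCELERATES THE PEACEMAN–RACHFORD SPLITTING METHOD WITH SQP REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the inertial Peaceman–Rachford splitting method with square quadratic proximal (SQP) regularization, the extrapolated point must stay positive. This suggests giving each coordinate its own inertial parameter. We do so in variables that diagonalize the metric of the method, for convex programs with a saddle point. If the parameters lie in $[0,\rho]$, $\rho<1$, and differ by at most $\omega\le\rho$ within each iteration, then the best achievable worst-case KKT residual after $k$ iterations has exact order $1/(\sqrt k+\omega k)$, for normalized data and independently of the dimension. Thus a common parameter cannot improve the order $1/\sqrt k$, while arbitrarily small coordinatewise parameters can give $1/k$. An explicit rule attains this order. It also gives convergence of the iterates, an $o(1/k)$ last-iterate rate and, under an error bound, a linear rate whose exponent has optimal order in the error bound constant. Badly chosen coordinatewise parameters can prevent convergence to a solution for every $\rho>0$.

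**Keywords.** Peaceman–Rachford splitting method; Square quadratic proximal method; Coordinatewise inertia; Acceleration; Lower bounds.

## 1. Introduction

This paper concerns the separable convex program

$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in\mathbb R^{n_1}_+,\ y\in\mathbb R^{n_2}_+\},\tag{1.1}$$

where $b\in\mathbb R^l$ and each $\theta_i$ is a closed convex function, finite on its orthant and $+\infty$ elsewhere. We assume throughout that the Lagrangian has a saddle point.

He et al. [1] introduced the strictly contractive Peaceman–Rachford splitting method (PRSM). Li and Yuan [2] regularized its subproblems by an interior proximal term of the type studied in [3]. The inertial step of Alvarez and Attouch [4] was added to the alternating direction method in [5] and to the PRSM in [6]. Bnouhachem and Qin [7] joined these two lines of work. With $w=(x,y,\lambda)$, the augmented Lagrangian $L_\beta$, and the SQP distance $d_\phi$ recalled in Section 2, their scheme is

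$$\begin{cases}\bar w^k=w^k+\rho_k(w^k-w^{k-1}),\\ x^{k+1}=\arg\min_x\{L_\beta(x,\bar y^k,\bar\lambda^k)+r\,d_\phi(x,\bar x^k)\},\\ \lambda^{k+\frac12}=\bar\lambda^k-\alpha\beta(Ax^{k+1}+B\bar y^k-b),\\ y^{k+1}=\arg\min_y\{L_\beta(x^{k+1},y,\lambda^{k+\frac12})+s\,d_\phi(y,\bar y^k)\},\\ \lambda^{k+1}=\lambda^{k+\frac12}-\gamma\beta(Ax^{k+1}+By^{k+1}-b).\end{cases}\tag{1.2}$$

Under a summability assumption on the iterates, they state an $o(1/\sqrt k)$ rate for the best of the first $k$ iterates.

The two ingredients of (1.2) are in conflict. The distance $d_\phi$ needs a positive center, and one coordinate approaching zero can force the common parameter $\rho_k$ to become negligible (Remark 3.3). The obvious remedy is to use one parameter per coordinate. We ask: *how does this freedom change what the method can achieve?*

We use the coordinates of $(x,y,By,\lambda-\alpha\beta By)$, in which the metric of [7] is diagonal. Equal parameters give back (1.2). Let $R$ be the initial distance to the saddle points. The constants below do not depend on the dimension.

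* For every sufficiently small $\varepsilon>0$, an explicit rule with parameters in $[0,6\varepsilon]$ keeps the centers positive and makes the iterates converge. The last-iterate KKT residual is $O(R/(\sqrt k+\varepsilon k))$, and it is $o(1/k)$ on each problem. Under an error bound with constant $\kappa$, which the rule does not use, it is $O(R\exp(-c\varepsilon k/\kappa))$ (Theorem 4.4).
* Let the parameters lie in $[0,\rho]$, $\rho<1$, and differ by at most $\omega$ within each iteration. Then no rule, however adaptive, improves on the worst-case order $R/(\sqrt k+\omega k)$, or on the order $\omega/\kappa+1/\kappa^2$ of the linear exponent (Theorem 5.2 and Corollary 5.3). Scheme (1.2) is the case $\omega=0$.
* For every $\rho>0$, some coordinatewise parameters in $[0,\rho]$ prevent convergence to a solution of a linear program (Theorem 5.4).

For nonexpansive maps, the residual order $1/k$ is optimal [8]. It is attained by Halpern's iteration [9] and, for resolvents, by Kim's method [10]. Fast Krasnosel'skiĭ–Mann iterations give $o(1/k)$ [11, 12]. The closest splitting result is that of Sun et al. [13], who obtain these rates for quadratic proximal terms. Accelerated linear rates are usually obtained by restarting [14, 15]. In inertial form, the methods of [9–13] use coefficients tending to one and a second, correcting direction. Our rule uses only the previous step, with coefficients as small as desired. To our knowledge, acceleration by such an inertial step is new even for the Euclidean proximal point method, which is covered by Corollary 4.5.

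Several ideas have precedents. Switching between undamped oscillators to create damping is classical in variable structure control [16]. Our use of two energy inequalities, one for positions and one for velocities, was suggested by hysteresis theory [17]. The first of them extends the Lyapunov argument of [4]. Coordinatewise sign tests on momentum are used for minimization in [18]. Our reference vector $m^k$ is related in spirit to dual anchoring [19], and its update resembles a restart test. Slow planar rotations are the standard worst case for the proximal point method [20].

## 2. Preliminaries

Fix $\alpha,\gamma,\mu\in(0,1)$ and $\beta,r,s>0$. The Euclidean norm is $|\cdot|$. Positive constants $c,C,C_0$ depend only on these six parameters and on an upper bound for the operator norms of $A$ and $B$.

### 2.1. The SQP regularization

For $x\ge0$ and $\bar x>0$, let

$$d_\phi(x,\bar x)=\sum_j\Big[\tfrac14(x_j-\bar x_j)^2+\mu\bar x_j\big(\sqrt{x_j}-\sqrt{\bar x_j}\big)^2\Big].$$

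This function is strongly convex in $x$ and has slope $-\infty$ at $x_j=0$. Hence each subproblem below has a unique solution, which is positive. For $x>0$, the gradient in $x$ is

$$\Psi(\bar x,x)=\tfrac{1+\mu}2(x-\bar x)-\mu\, e(\bar x,x),\qquad e(a,t):=\tfrac12t-\tfrac32a+a^{3/2}t^{-1/2},\tag{2.1}$$

where $e$ acts componentwise.

**Lemma 2.1.** *(i) For $a\ge0$ and $t>0$, one has $0\le t\,e(a,t)\le\frac12(t-a)^2$.*

*(ii) Let $a_1,a_2>0$ and $0<t_1\le t_2$. Put $v_i=t_i-a_i$ and $e_i=e(a_i,t_i)$. If $a_2\ge t_1/2$ or $v_1v_2\le0$, then*

$$(e_2-e_1)(t_2-t_1)\le\tfrac12(v_2-v_1)^2.\tag{2.2}$$

*Proof.* The function $e$ is the perspective of the nonnegative convex function $a\mapsto a^{3/2}-\frac32a+\frac12$. It is therefore nonnegative and subadditive. The identity $(t-a)^2-2te(a,t)=a(\sqrt t-\sqrt a)^2$ completes (i).

For (ii), we may assume $t_1<t_2$. If $v_1v_2\le0$, the left side of (2.2) is at most $e_2t_2\le\frac12v_2^2\le\frac12(v_2-v_1)^2$. If $a_2\ge a_1$, then $e_2-e_1\le e(a_2-a_1,t_2-t_1)$, and (i) applies.

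It remains to treat $t_1/2\le a_2<a_1$. Here $\partial_ae(a,t_1)=\frac32(\sqrt{a/t_1}-1)\ge-1$ for $a\ge a_2$, and $\partial_te\le\frac12$. Hence $e_2-e_1\le(a_1-a_2)+\frac12(t_2-t_1)$. Multiplication by $t_2-t_1$ gives (2.2), since $v_2-v_1=(t_2-t_1)+(a_1-a_2)$. □

### 2.2. Optimality conditions

Let $\mathscr W=\mathbb R^{n_1}_+\times\mathbb R^{n_2}_+\times\mathbb R^l$. The set $\mathscr W^*$ of saddle points is given by

$$A^\top\lambda\in\partial\theta_1(x),\qquad B^\top\lambda\in\partial\theta_2(y),\qquad Ax+By=b.$$

It is the zero set of the continuous KKT residual

$$\mathcal R(w)=\big|\big(x-\operatorname{prox}_{\theta_1}(x+A^\top\lambda),\ y-\operatorname{prox}_{\theta_2}(y+B^\top\lambda),\ Ax+By-b\big)\big|.$$

### 2.3. Notation

Let $n=n_1+n_2$ and $N=n+2l$. We write points of $\mathbb R^N$ as $z=(x,y,p,q)$ and set

$$Pw=(x,\ y,\ By,\ \lambda-\alpha\beta By),\qquad \mathscr Z^*=P\mathscr W^*.$$

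On $\mathbb R^N$ we use the inner product $\langle z,z'\rangle=\sum_jG_jz_jz_j'$, its norm $\|\cdot\|$, and the associated distance. The weights on the four blocks are

$$G_x=\tfrac{1+\mu}2r,\qquad G_y=\tfrac{1+\mu}2s,\qquad G_p=(1-\alpha)\beta,\qquad G_q=\tfrac1{(\alpha+\gamma)\beta}.$$

The map $P$ is injective, and $\|Pw\|$ is the norm $\|w\|_H$ of [7]. We also put

$$\tau=\min\Big\{\frac{1-\mu}{1+\mu},\frac{1-\gamma}3\Big\}\le\frac13,$$

$$\chi(t,m)=\operatorname{median}\{-|t|,\ t-m,\ |t|\},\qquad \Gamma(t,m)=\int_m^t\chi(t',m)\,dt'.$$

**Lemma 2.2.** *The function $\chi(\cdot,m)$ is 1-Lipschitz, $|\chi(t,m)|=\min\{|t|,|t-m|\}$, and*

$$\tfrac16(t-m)^2\le\Gamma(t,m)\le\tfrac12(t-m)^2.$$

*Proof.* Only the lower bound needs an argument. It is clear for $m=0$. Otherwise, symmetry and scaling reduce it to $m=1$. For $t\ge\frac12$ we have $\Gamma=\frac12(t-1)^2$. For $t\le\frac12$ we have $\Gamma=\frac14-\frac12t|t|$. Then $12\Gamma-2(t-1)^2$ equals $1+4t(1-2t)$ on $[0,\frac12]$ and $(1+2t)^2$ for $t\le0$. □

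## 3. The proposed method

Given $\bar z=(\bar x,\bar y,\bar p,\bar q)$ with $\bar x,\bar y>0$, put $\bar\lambda=\bar q+\alpha\beta\bar p$ and compute

$$\begin{cases}x=\arg\min_{x'}\{\theta_1(x')-\bar\lambda^\top Ax'+\frac\beta2|Ax'+\bar p-b|^2+r\,d_\phi(x',\bar x)\},\\ \lambda'=\bar\lambda-\alpha\beta(Ax+\bar p-b),\\ y=\arg\min_{y'}\{\theta_2(y')-\lambda'^\top By'+\frac\beta2|Ax+By'-b|^2+s\,d_\phi(y',\bar y)\},\\ \lambda=\lambda'-\gamma\beta(Ax+By-b).\end{cases}\tag{3.1}$$

Define $T(\bar z)=P(x,y,\lambda)$. Starting from $w^0$ with $x^0,y^0>0$, and from $z^{-1}=z^0=Pw^0$, the method with *coordinatewise inertia* is

$$\bar z^k_j=z^k_j+\rho_{k,j}(z^k_j-z^{k-1}_j)\quad(1\le j\le N),\qquad z^{k+1}=Pw^{k+1}=T(\bar z^k).\tag{3.2}$$

If $\rho_{k,j}=\rho_k$ for all $j$, then $\bar z^k=P\bar w^k$, and (3.2) is (1.2). We write $R=\operatorname{dist}(z^0,\mathscr Z^*)$ and choose the parameters as follows.

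**Algorithm 3.1.**

*Step 0.* Choose $0\le\varepsilon\le\tau/120$. Set $h^0=m^{-1}=0\in\mathbb R^N$ and $k=0$.

*Step 1.* Let $\delta^k=z^k-z^{k-1}$. If $\|\delta^k-m^{k-1}\|>\frac12\|\delta^k\|$, set $m^k=\delta^k$ and call $k$ a *reset*. Otherwise set $m^k=m^{k-1}$.

*Step 2.* Let $\sigma^k_j=1$ if $h^k_j\ge0$, and $\sigma^k_j=-1$ otherwise. Set

$$d^k_j=\varepsilon\big[\chi(\delta^k_j,m^k_j)-2\sigma^k_j|\delta^k_j|\big],\qquad \tilde u^k=3\varepsilon\delta^k+d^k,\qquad h^{k+1}=h^k+\delta^k+d^k.$$

*Step 3.* Let $u^k_j=\max\{\tilde u^k_j,-z^k_j/2\}$ for $j\le n$, and $u^k_j=\tilde u^k_j$ for $j>n$. Set $\bar z^k=z^k+u^k$ and $z^{k+1}=T(\bar z^k)$. Increase $k$ and return to Step 1.

**Remark 3.2.** Since $|d^k_j|\le3\varepsilon|\delta^k_j|$, we have $u^k_j=\rho_{k,j}\delta^k_j$ with $\rho_{k,j}\in[0,6\varepsilon]$. Also $\bar z^k_j\ge z^k_j/2>0$ for $j\le n$. So the algorithm is a well-defined instance of (3.2), with $O(N)$ additional work per iteration. The sign term will control the distance to the solutions, and the term $\chi$ will dissipate energy when the steps turn. Note that $\varepsilon\le1/360$ and

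$$\|\delta^k-m^k\|\le\tfrac12\|\delta^k\|\qquad(k\ge0).\tag{3.3}$$

**Remark 3.3.** To see the difficulty in (1.2), take $n_1=1$, $\theta_1(x)=x$ and $A=0$, and suppose that all centers are positive. The equation $1+r\Psi(\bar x^k,x^{k+1})=0$ gives $x^k\downarrow0$, and $x^{k+1}\le4r^2\mu^2(x^k)^3$ once $x^k\le1/r$. Positivity of $\bar x^k$ requires $\rho_k<x^k/(x^{k-1}-x^k)$. This bound decays doubly exponentially, whatever the other coordinates do.

Write $v^k=z^k-\bar z^{k-1}$ for $k\ge1$. The next two lemmas contain all that we need to know about (3.1).

**Lemma 3.4.** *Consider (3.2) with $\rho_{k,j}\ge0$ and positive centers. For $k\ge1$ and $z^*\in\mathscr Z^*$,*

$$2\langle v^k,z^k-z^*\rangle\le(1-\tau)\|v^k\|^2.\tag{3.4}$$

*If $\bar z^i_j\ge z^i_j/2$ for all $i$ and all $j\le n$, then also*

$$2\langle v^{k+1}-v^k,z^{k+1}-z^k\rangle\le(1-\tau)\|v^{k+1}-v^k\|^2.\tag{3.5}$$

*Proof.* For a step $z=T(\bar z)$, write $v=z-\bar z=(v_x,v_y,v_p,v_q)$ and $g=Ax+By-b$. Then $v_q=-(\alpha+\gamma)\beta g$. With $e_x=e(\bar x,x)$ and $e_y=e(\bar y,y)$, the optimality conditions are

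$$A^\top\lambda_x-G_xv_x+\mu re_x\in\partial\theta_1(x),\qquad B^\top\lambda_y-G_yv_y+\mu se_y\in\partial\theta_2(y),\tag{3.6}$$

where

$$\lambda_x=\lambda-(1-\alpha-\gamma)\beta g+(1-\alpha)\beta v_p,\qquad\lambda_y=\lambda-(1-\gamma)\beta g.\tag{3.7}$$

A saddle point satisfies the same relations with $v,g,e_x,e_y$ set to zero.

Let $\Delta$ denote the difference between two such collections. Apply monotonicity of the subdifferentials, and substitute $A\Delta x=\Delta g-\Delta p$ and $\Delta q=\Delta\lambda-\alpha\beta\Delta p$. This gives

$$\langle\Delta v,\Delta z\rangle\le\mu r\,\Delta e_x^\top\Delta x+\mu s\,\Delta e_y^\top\Delta y+\Theta,$$

where $\Theta=(1-\alpha)\beta\,\Delta v_p^\top\Delta g-(1-\alpha-\gamma)\beta|\Delta g|^2$.

The last two blocks contribute $S=(1-\alpha)\beta|\Delta v_p|^2+(\alpha+\gamma)\beta|\Delta g|^2$ to $\|\Delta v\|^2$. We have

$$S-2\Theta=(1-\alpha)\beta|\Delta v_p-\Delta g|^2+(1-\gamma)\beta|\Delta g|^2$$

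and $S\le2(1-\alpha)\beta|\Delta v_p-\Delta g|^2+3\beta|\Delta g|^2$. Hence $2\Theta\le(1-\tau)S$. Since $2\mu/(1+\mu)\le1-\tau$, it remains to prove

$$\Delta e_j\,\Delta z_j\le\tfrac12(\Delta v_j)^2\qquad(j\le n).$$

For (3.4), this follows from Lemma 2.1(i) and $z_j^*\ge0$. For (3.5), we apply Lemma 2.1(ii) to the pairs $(\bar z^{k-1}_j,z^k_j)$ and $(\bar z^k_j,z^{k+1}_j)$, ordered by their second entries.

The condition $a_2\ge t_1/2$ holds if $z^k_j\le z^{k+1}_j$. It also holds if $z^{k+1}_j<z^k_j\le2\bar z^{k-1}_j$. In the remaining case, $z^k_j>2\bar z^{k-1}_j\ge z^{k-1}_j$, and so $\bar z^k_j\ge z^k_j>z^{k+1}_j$. Then $v^k_j>0>v^{k+1}_j$, which is the other condition of the lemma. □

**Lemma 3.5.** *In (3.2) with positive centers, $\mathcal R(w^k)\le C_0\|v^k\|$ for $k\ge1$. If $\{w^k\}$ is bounded and $v^k\to0$, then $\theta_1(x^k)+\theta_2(y^k)$ differs from the optimal value by $O(\|v^k\|)$.*

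*Proof.* We drop the index $k$. By (3.7), the quantities $|g|$, $|\lambda_x-\lambda|$ and $|\lambda_y-\lambda|$ are at most $C\|v\|$. Let $x'=\operatorname{prox}_{\theta_1}(x+A^\top\lambda)\ge0$, so that $x-x'+A^\top\lambda\in\partial\theta_1(x')$. Monotonicity, (3.6) and Lemma 2.1(i) give

$$|x-x'|^2\le|A^\top(\lambda_x-\lambda)-G_xv_x|\,|x-x'|+\tfrac{\mu r}2|v_x|^2.$$

Thus $|x-x'|\le C\|v\|$. The $y$ block is treated in the same way.

Let $w^*\in\mathscr W^*$. The objective error is at least $(\lambda^*)^\top g$. By the subgradient inequality for (3.6) and Lemma 2.1(i), it is at most $\lambda^\top g+C\|v\|(\|z-Pw^*\|+\|v\|)$. □

## 4. The convergence of the proposed method

In this section the sequences come from Algorithm 3.1, so that $v^k=\delta^k-u^{k-1}$. The first lemma controls the positions.

**Lemma 4.1.** *Let $z^*\in\mathscr Z^*$ and $\hat z^k=z^{k-1}-h^k$, and define*

$$V_k(z^*)=\|z^k-z^*\|^2-3\varepsilon\|z^{k-1}-z^*\|^2+\|\hat z^k-z^*\|^2+\tfrac\tau2\|\delta^k\|^2.$$

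*Then, for $k\ge0$,*

$$V_{k+1}\le V_k-\tfrac{2\tau}5\|\delta^k\|^2-2\varepsilon\sum_jG_j|\delta^k_j||h^k_j|.\tag{4.1}$$

*Moreover, $V_k\ge0$, $\|z^k-z^*\|\le2\|z^0-z^*\|$, and $\sum_k\|\delta^k\|^2\le5R^2/\tau$.*

*Proof.* By (3.4),

$$\begin{aligned}\|z^{k+1}-z^*\|^2&\le\|\bar z^k-z^*\|^2-\tau\|v^{k+1}\|^2\\&\le\|\bar z^k-z^*\|^2-\tfrac\tau2\|\delta^{k+1}\|^2+\tau\|u^k\|^2.\end{aligned}$$

If $u^k_j\ne\tilde u^k_j$, then $z^k_j+\tilde u^k_j<\bar z^k_j=z^k_j/2<|\tilde u^k_j|$. As $z_j^*\ge0$, it follows that

$$(\bar z^k_j-z_j^*)^2-(z^k_j+\tilde u^k_j-z_j^*)^2\le(\bar z_j^k)^2\le(\tilde u^k_j)^2.$$

Consequently,

$$\|\bar z^k-z^*\|^2\le\|z^k-z^*\|^2+2\langle3\varepsilon\delta^k+d^k,z^k-z^*\rangle+2\|\tilde u^k\|^2.$$

We have $\hat z^{k+1}=\hat z^k-d^k$ and $z^k=\hat z^k+h^k+\delta^k$. Therefore

$$\begin{aligned}2\langle\delta^k,z^k-z^*\rangle&=\|z^k-z^*\|^2-\|z^{k-1}-z^*\|^2+\|\delta^k\|^2,\\ 2\langle d^k,z^k-z^*\rangle&=\|\hat z^k-z^*\|^2-\|\hat z^{k+1}-z^*\|^2+\|d^k\|^2+2\langle d^k,h^k+\delta^k\rangle.\end{aligned}$$

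Insert these identities, and use $\|d^k\|\le3\varepsilon\|\delta^k\|$ and $\|u^k\|\le\|\tilde u^k\|\le6\varepsilon\|\delta^k\|$. We obtain

$$V_{k+1}\le V_k-\big(\tfrac\tau2-9\varepsilon-93\varepsilon^2\big)\|\delta^k\|^2+2\langle d^k,h^k\rangle.$$

Now $9\varepsilon+93\varepsilon^2\le10\varepsilon\le\tau/12$ and $d^k_jh^k_j\le-\varepsilon|\delta^k_j||h^k_j|$, which proves (4.1).

Finally, $\|z^{k-1}-z^*\|^2\le2\|z^k-z^*\|^2+2\|\delta^k\|^2$ gives $V_k\ge\frac12\|z^k-z^*\|^2$. Together with $V_0\le2\|z^0-z^*\|^2$, this yields the other assertions. □

We turn to the steps. For $\zeta\in\mathbb R^N$, define

$$\Phi_k(\zeta)=\varepsilon\sum_jG_j\big[\tfrac32\zeta_j^2-\sigma^k_j\zeta_j|\zeta_j|+\Gamma(\zeta_j,m^k_j)\big].$$

Its gradient $f_k$ with respect to $\langle\cdot,\cdot\rangle$ is $6\varepsilon$-Lipschitz, and $f_k(\delta^k)=\tilde u^k$. Put

$$\Lambda_k=\langle u^k,\delta^k\rangle-\Phi_k(\delta^k)\qquad(k\ge0),$$

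$$\xi^k=\delta^k-\delta^{k-1},\qquad E_k=\|\delta^k\|^2-2\Lambda_{k-1}+\tfrac\tau4\|\xi^k\|^2\qquad(k\ge1).$$

**Lemma 4.2.** *For $k\ge1$,*

$$\tfrac12\|v^k\|^2\le E_k\le\tfrac{16}{15}\|\delta^k\|^2+\tfrac{9\tau}{20}\|\xi^k\|^2,\tag{4.2}$$

$$E_{k+1}\le E_k-\tfrac\varepsilon6\|m^k-m^{k-1}\|^2-\tfrac\tau8\|\xi^k\|^2.\tag{4.3}$$

*Proof.* By Lemma 2.2 and (3.3), $0\le\Phi_k(\delta^k)\le3\varepsilon\|\delta^k\|^2$. Also $0\le\langle u^k,\delta^k\rangle\le6\varepsilon\|\delta^k\|^2$. Hence

$$2|\Lambda_{k-1}|\le12\varepsilon\|\delta^{k-1}\|^2\le\tfrac\tau5(\|\delta^k\|^2+\|\xi^k\|^2).$$

This gives the upper bound in (4.2), as well as $E_k\ge\frac{14}{15}\|\delta^k\|^2+\frac\tau{20}\|\xi^k\|^2$. Since $\|v^k\|\le\frac{61}{60}\|\delta^k\|+\frac\tau{20}\|\xi^k\|$, the lower bound follows from the Cauchy–Schwarz inequality.

To prove (4.3), let $\eta^k=u^k-u^{k-1}$, so that $v^{k+1}-v^k=\xi^{k+1}-\eta^k$. Expanding (3.5) gives

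$$\begin{aligned}\|\delta^{k+1}\|^2-\|\delta^k\|^2&\le2\langle\eta^k,\delta^k\rangle+\|\eta^k\|^2-\tau\|\xi^{k+1}-\eta^k\|^2\\&\le2\langle\eta^k,\delta^k\rangle+\tfrac43\|\eta^k\|^2-\tfrac\tau2\|\xi^{k+1}\|^2.\end{aligned}\tag{4.4}$$

*The positivity correction.* Let $\pi^k=u^k-\tilde u^k\ge0$. If $\pi^k_j>0$, then $\delta^k_j<0$ and $z^k_j<12\varepsilon|\delta^k_j|$. Positivity of $z^{k+1}_j$ gives $\delta^{k+1}_j>-z^k_j$, and so $\xi^{k+1}_j>(1-12\varepsilon)|\delta^k_j|$. As $\pi^k_j\le6\varepsilon|\delta^k_j|$, we conclude that

$$\langle\pi^k,\xi^{k+1}\rangle\ge0,\qquad\|\pi^k\|\le7\varepsilon\|\xi^{k+1}\|\qquad(k\ge0).\tag{4.5}$$

*The change from $\Phi_{k-1}$ to $\Phi_k$.* Define $\nu_k\ge0$ by

$$\nu_k^2=\sum_jG_j|\sigma^k_j-\sigma^{k-1}_j|(\delta^k_j)^2+\tfrac16\|m^k-m^{k-1}\|^2.$$

The increment $h^k_j-h^{k-1}_j$ has the sign of $\delta^{k-1}_j$. Thus $\sigma^k_j-\sigma^{k-1}_j$ is either $0$ or $2\operatorname{sign}\delta^{k-1}_j$. If $\delta^k_j$ has the opposite sign, then $|\delta^k_j|\le|\xi^k_j|$. In all cases,

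$$-(\sigma^k_j-\sigma^{k-1}_j)\,\delta^k_j|\delta^k_j|\le-|\sigma^k_j-\sigma^{k-1}_j|(\delta^k_j)^2+4(\xi^k_j)^2.$$

Moreover, either $m^k=m^{k-1}$ or $m^k=\delta^k$. Lemma 2.2 therefore gives

$$\Phi_k(\delta^k)-\Phi_{k-1}(\delta^k)\le-\varepsilon\nu_k^2+4\varepsilon\|\xi^k\|^2.\tag{4.6}$$

For the same reason, the $j$th component of $f_k(\delta^k)-f_{k-1}(\delta^k)$ has modulus at most

$$\varepsilon\big(2|\sigma^k_j-\sigma^{k-1}_j||\delta^k_j|+|m^k_j-m^{k-1}_j|\big).$$

By the Cauchy–Schwarz inequality,

$$\|f_k(\delta^k)-f_{k-1}(\delta^k)\|\le4\varepsilon\nu_k.\tag{4.7}$$

*The terms containing $\eta^k$.* The definition of $\Lambda_k$ yields the identity

$$\begin{aligned}\langle\eta^k,\delta^k\rangle={}&\Lambda_k-\Lambda_{k-1}+\big[\Phi_k(\delta^k)-\Phi_{k-1}(\delta^k)\big]\\&+\big[\Phi_{k-1}(\delta^k)-\Phi_{k-1}(\delta^{k-1})-\langle u^{k-1},\xi^k\rangle\big].\end{aligned}$$

Since $u^{k-1}=f_{k-1}(\delta^{k-1})+\pi^{k-1}$, the Lipschitz bound and (4.5) show that the last bracket is at most $3\varepsilon\|\xi^k\|^2$. With (4.6), we get

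$$2\langle\eta^k,\delta^k\rangle\le2\Lambda_k-2\Lambda_{k-1}-2\varepsilon\nu_k^2+14\varepsilon\|\xi^k\|^2.\tag{4.8}$$

Next, $\eta^k=f_k(\delta^k)-f_{k-1}(\delta^{k-1})+\pi^k-\pi^{k-1}$. By (4.5) and (4.7),

$$\|\eta^k\|\le\varepsilon\big(4\nu_k+13\|\xi^k\|+7\|\xi^{k+1}\|\big).$$

As $\frac43(16+169+49)\varepsilon=312\varepsilon\le1$, it follows that

$$\tfrac43\|\eta^k\|^2\le\varepsilon\big(\nu_k^2+\|\xi^k\|^2+\|\xi^{k+1}\|^2\big).\tag{4.9}$$

Substituting (4.8) and (4.9) into (4.4), we find

$$\|\delta^{k+1}\|^2-2\Lambda_k+(\tfrac\tau2-\varepsilon)\|\xi^{k+1}\|^2\le\|\delta^k\|^2-2\Lambda_{k-1}+15\varepsilon\|\xi^k\|^2-\varepsilon\nu_k^2.$$

This implies (4.3), because $15\varepsilon\le\tau/8$. □

The next lemma is the source of the acceleration. Each reset removes a fixed fraction of $E_k$. Between resets the iterates move almost along a line, which they cannot do for long.

**Lemma 4.3.** *Let $k,t\ge1$ be integers with $t\sqrt{E_k}\ge3\operatorname{dist}(z^k,\mathscr Z^*)$. Then*

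$$E_{k+t+1}\le(1-\varepsilon/26)E_k.$$

*Proof.* Put $K=k+t$. The sequence $E_i$ is nonincreasing. If some $i\in\{k+1,\dots,K\}$ is a reset, then (4.2) and (4.3) give

$$E_i-E_{i+1}\ge\tfrac\varepsilon{24}\|\delta^i\|^2+\tfrac\tau8\|\xi^i\|^2\ge\tfrac\varepsilon{26}E_i,$$

and we are done.

Otherwise $m^k=\dots=m^K=:m$. We claim that

$$\sum_{i=k+1}^K\|\delta^i\|\le\tfrac73\operatorname{dist}(z^k,\mathscr Z^*).\tag{4.10}$$

If $m=0$, these steps vanish by (3.3). If $m\ne0$, then (3.3) shows that $\delta^k,\dots,\delta^K$ make angles of at most $\pi/6$ with $m$ and have norms in $[\frac23\|m\|,2\|m\|]$. In particular,

$$\|v^K-\delta^K\|=\|u^{K-1}\|\le18\varepsilon\|\delta^K\|\le\tfrac1{20}\|\delta^K\|.$$

Hence $\langle v^K,\delta^i\rangle\ge\frac9{20}\|\delta^K\|\|\delta^i\|$ for $k<i<K$, and

$$\langle v^K,\delta^K\rangle-\tfrac12\|v^K\|^2=\tfrac12\big(\|\delta^K\|^2-\|u^{K-1}\|^2\big)\ge\tfrac9{20}\|\delta^K\|^2.$$

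Add these inequalities and use (3.4). For every $z^*\in\mathscr Z^*$,

$$\begin{aligned}\tfrac9{20}\|\delta^K\|\sum_{i=k+1}^K\|\delta^i\|&\le\langle v^K,z^K-z^k\rangle-\tfrac12\|v^K\|^2\\&\le\langle v^K,z^*-z^k\rangle\le\tfrac{21}{20}\|\delta^K\|\,\|z^k-z^*\|.\end{aligned}$$

This proves (4.10). So some $i\in\{k+1,\dots,K\}$ has $\|\delta^i\|\le\frac79\sqrt{E_k}$. For this $i$, (4.2) and (4.3) give

$$E_{i+1}\le E_i-\tfrac5{18}\big(E_i-\tfrac{16}{15}\|\delta^i\|^2\big)\le\big(\tfrac{13}{18}+\tfrac8{27}\cdot\tfrac{49}{81}\big)E_k\le0.91\,E_k,$$

which is enough. □

We can now prove the main result.

**Theorem 4.4.** *Suppose that $\mathscr W^*\ne\emptyset$, and let $w^k$ be generated by Algorithm 3.1.*

*(i) For all $k\ge1$,*

$$\mathcal R(w^k)\le\frac{CR}{\sqrt k+\varepsilon k}.$$

*(ii) If $\varepsilon>0$, then $w^k$ converges to a point of $\mathscr W^*$. Both $\mathcal R(w^k)$ and the objective error are $o(1/k)$.*

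*(iii) Suppose that, for some $\kappa\ge1$,*

$$\operatorname{dist}(Pw,\mathscr Z^*)\le\kappa\,\mathcal R(w)\quad\text{for all }w\in\mathscr W\text{ with }\|Pw-z^0\|\le3R.\tag{4.11}$$

*Then $\mathcal R(w^k)\le CR\exp(-c\varepsilon k/\kappa)$ for all $k\ge1$.*

*Proof.* By Lemmas 3.5 and 4.2, $\mathcal R(w^k)\le C_0\sqrt{2E_k}$.

(i) We have $\sum_i\|\xi^i\|^2\le4\sum_i\|\delta^i\|^2$. Lemmas 4.1 and 4.2 therefore give

$$kE_k\le\sum_{i=1}^kE_i\le\tfrac53\sum_i\|\delta^i\|^2\le9R^2/\tau.\tag{4.12}$$

Now let $\varepsilon>0$ and $k_0\ge1$, and put

$$\Omega(k_0)=\max\Big\{\sqrt{E_{k_0}},\ \sup_{i\ge k_0}\operatorname{dist}(z^i,\mathscr Z^*)\Big\}.$$

Fix $k\ge k_0$ with $E_k>0$. As long as $k_i\le k$, define

$$k_{i+1}=k_i+1+\big\lceil3\Omega(k_0)/\sqrt{E_{k_i}}\,\big\rceil,$$

and let $I$ be the last index with $k_I\le k$. Then $k_{i+1}-k_i\le5\Omega(k_0)/\sqrt{E_{k_i}}$. By Lemma 4.3, $\sqrt{E_k}\le(1-\varepsilon/52)^{I-i}\sqrt{E_{k_i}}$. Summing the geometric series over $0\le i\le I$, we obtain

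$$(k+1-k_0)\sqrt{E_k}\le260\,\Omega(k_0)/\varepsilon.\tag{4.13}$$

This also holds if $E_k=0$.

Since $\bar z^0=z^0$, inequality (3.4) gives $\|\delta^1\|\le2R$. Thus $E_1=(1+\tau/4)\|\delta^1\|^2\le9R^2$, and $\Omega(1)\le3R$ by Lemma 4.1. Now (4.12) and (4.13) prove (i).

(ii) The sequence $w^k$ is bounded, and its cluster points lie in $\mathscr W^*$ by (i). Since $|h^{k+1}_j-h^k_j|\le2|\delta^k_j|$, we have

$$\big|h^{k+1}_j|h^{k+1}_j|-h^k_j|h^k_j|\big|\le4|h^k_j||\delta^k_j|+4(\delta^k_j)^2.$$

The right side is summable by (4.1). Hence $h^k$ has a limit $h^\infty$. For each $z^*\in\mathscr Z^*$, the convergent sequence $V_k(z^*)$ then satisfies

$$V_k(z^*)=(1-3\varepsilon)\|z^k-z^*\|^2+\|z^k-h^\infty-z^*\|^2+o(1).$$

Subtract these relations for two cluster points $z'$ and $z''$ of $z^k$. It follows that $\langle z^k,z'-z''\rangle$ converges, so $z'=z''$.

Thus the iterates converge, and $\Omega(k_0)\to0$ as $k_0\to\infty$. Taking $k_0=\lceil k/2\rceil$ in (4.13) gives $\sqrt{E_k}=o(1/k)$. Lemma 3.5 completes (ii).

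(iii) By Lemma 4.1, $\|z^k-z^0\|\le3R$. Hence $\operatorname{dist}(z^k,\mathscr Z^*)\le C_0\kappa\sqrt{2E_k}$, and Lemma 4.3 applies at every $k\ge1$ with $t=\lceil5C_0\kappa\rceil$. It gives

$$E_k\le9R^2(1-\varepsilon/26)^{\lfloor(k-1)/(t+1)\rfloor},$$

which proves (iii). □

For linear and convex quadratic programs, $\mathcal R$ is the norm of a piecewise affine map, so (4.11) holds for some $\kappa$ by [21] and compactness.

The argument also applies beyond the PRSM.

**Corollary 4.5.** *Let $T:\mathbb R^N\to\mathbb R^N$ have a fixed point and satisfy, for some $\tau\in(0,\frac13]$ and all $z,z'$,*

$$|Tz-Tz'|^2+\tau|(z-Tz)-(z'-Tz')|^2\le|z-z'|^2.$$

*Run Algorithm 3.1 with this $T$, the Euclidean norm, $n=0$, and $0<\varepsilon\le\tau/120$. Then $z^k$ converges to a fixed point, $|z^k-Tz^k|=o(1/k)$, and*

$$|z^k-Tz^k|\le\frac{780\sqrt2\,\operatorname{dist}(z^0,\operatorname{Fix}T)}{\varepsilon k}.$$

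*Proof.* The hypothesis gives (3.4) and (3.5) with $\mathscr Z^*=\operatorname{Fix}T$. It also gives $|z^k-Tz^k|\le|v^k|$, which replaces Lemma 3.5. The proofs of this section then apply unchanged. □

The hypothesis holds for every averaged map with a fixed point. For the resolvent of a maximal monotone operator, one obtains the inertial proximal method of [4] with coordinatewise parameters.

## 5. Lower bounds and nonconvergence

Fix $\rho\in(0,1)$, and consider (3.2) with arbitrary $\rho_{k,j}\in[0,\rho]$. In this section all constants, including those in $O(\cdot)$, depend only on $\alpha,\beta,\gamma,\mu,r,s$ and $\rho$.

For $a\in(0,1]$ and $X>0$, take the linear program

$$n_1=n_2=l=1,\qquad\theta_1=\theta_2=0\ \text{ on }\mathbb R_+,\qquad A=a,\quad B=0,\quad b=aX.\tag{5.1}$$

Its saddle points are $(X,y,0)$ with $y\ge0$. The coordinates $y$ and $p$ do not move, and $q=\lambda$. Put

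$$\zeta=\big(\sqrt{G_x}\,(x-X),\ \sqrt{G_q}\,\lambda\big),\qquad J\zeta=(\zeta_2,-\zeta_1),\qquad\vartheta=\frac a{\sqrt{G_xG_q}},\qquad\ell=\tfrac14\sqrt{G_x}\,X.$$

Then $|\zeta|=\operatorname{dist}(Pw,\mathscr Z^*)$. We relabel the inertial parameters of the two moving coordinates as $\rho_{k,1},\rho_{k,2}$. Let $\varphi_k$ be the polar angle of $\zeta^k$, and set

$$\Delta^k=\zeta^k-\zeta^{k-1},\qquad t_{k,j}=\Delta^k_j\zeta^k_j/|\zeta^k|^2,\qquad t_k=t_{k,1}+t_{k,2}.$$

**Lemma 5.1.** *Let $a$ be sufficiently small, $\zeta^0\ne0$, and $M=2/(1-\rho)$. As long as $|\zeta^0|,\dots,|\zeta^k|\le\ell$, the step from $z^k$ is defined, $\zeta^{k+1}\neq0$, $|\Delta^k|\le M\vartheta|\zeta^k|$, and*

$$\Delta^{k+1}=\operatorname{diag}(\rho_{k,1},\rho_{k,2})\Delta^k+\vartheta J\zeta^k+O(a^2|\zeta^k|),\tag{5.2}$$

$$t_{k+1,j}=\rho_{k,j}t_{k,j}+(-1)^{j-1}\tfrac\vartheta2\sin2\varphi_k+O(a^2),\tag{5.3}$$

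$$\log|\zeta^{k+1}|-\log|\zeta^k|=t_{k+1}+O(a^2).\tag{5.4}$$

*Proof.* Consider one step from a center with $|\bar\zeta|\le2\ell$, so that $\bar x\ge X/2$. The $x$ subproblem gives

$$r\Psi(\bar x,x)+\beta a^2v_x=a\bar\lambda-\beta a^2(\bar x-X).$$

Since $v_x\Psi(\bar x,x)\ge v_x^2/2$, we get $v_x=O(a|\bar\zeta|)$. Thus $x\ge X/4$ for small $a$. Lemma 2.1(i) and $|\bar\zeta|=O(X)$ now give $e_x=O(a^2|\bar\zeta|)$. Therefore

$$G_xv_x=a\bar\lambda+O(a^2|\bar\zeta|),\qquad G_qv_q=-a(\bar x-X)+O(a^2|\bar\zeta|).$$

In other words, the step maps $\bar\zeta$ to $\bar\zeta+\vartheta J\bar\zeta+O(a^2|\bar\zeta|)$.

We argue by induction, starting from $\Delta^0=0$. If $|\Delta^k|\le M\vartheta|\zeta^k|$, then $\bar\zeta^k=\zeta^k+O(a|\zeta^k|)$, and the preceding estimate gives (5.2). As $\rho M+1=M-1$, it follows that

$$|\Delta^{k+1}|\le(M-1+O(a))\vartheta|\zeta^k|,\qquad|\zeta^{k+1}|=(1+O(a))|\zeta^k|.$$

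This closes the induction for small $a$. To obtain (5.3), multiply the $j$th component of (5.2) by $\zeta^{k+1}_j/|\zeta^{k+1}|^2$. Finally, $|\zeta^k|^2=|\zeta^{k+1}|^2(1-2t_{k+1}+O(a^2))$ gives (5.4). □

We say that the parameters have *spread at most $\omega$* if $|\rho_{k,i}-\rho_{k,j}|\le\omega$ for all $k,i,j$.

**Theorem 5.2.** *There is $a_0\in(0,1]$ with the following property. For every $a\in(0,a_0]$ and every integer $K\ge1$, there are an instance (5.1) and a starting point with $R=1$ such that:*

*(i) the error bound (4.11) holds with $\kappa=C/a$;*

*(ii) for every $\omega\in[0,\rho]$ and all parameters in $[0,\rho]$ with spread at most $\omega$,*

$$\mathcal R(w^k)\ge c\,a\exp\big(-C(\omega a+a^2)k\big)\qquad(0\le k\le K).$$

*Proof.* Take $\zeta^0=(1,0)$ and $y^0=1$, and choose $X$ so that $\ell\ge2^{K+2}$. For small $a_0$, Lemma 5.1 gives $|\zeta^{k+1}|\le2|\zeta^k|$, so the lemma applies for all $k\le K$.

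If $w\in\mathscr W$ and $|\zeta|\le\ell$, then $x+a\lambda\ge0$ for small $a_0$. Hence

$$\mathcal R(w)=a\,|(x-X,\lambda)|\ge c\,a|\zeta|.$$

This proves (i).

For (ii), add the two equations (5.3) and use $t_{k,2}=O(a)$. We get

$$t_{k+1}=\rho_{k,1}t_k+O(\omega a+a^2).$$

Since $t_0=0$ and $\rho<1$, it follows that $t_k=O(\omega a+a^2)$ uniformly in $k$. Summing (5.4) completes the proof. □

In particular, under (4.11), no such rule can guarantee a linear exponent of larger order than $\omega/\kappa+1/\kappa^2$. For fixed $\varepsilon>0$, the order $1/\kappa$ in Theorem 4.4(iii) is therefore optimal. Scheme (1.2) cannot improve on $1/\kappa^2$.

**Corollary 5.3.** *Let $0\le\omega\le\rho$ and $k\ge1$. Consider all problems (1.1), in all dimensions, that have a saddle point and matrices $A,B$ of operator norm at most one, together with positive starting points having $R\le1$. Among rules for (3.2) with positive centers, parameters in $[0,\rho]$, and spread at most $\omega$,*

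$$\frac c{\sqrt k+\omega k}\le\inf_{\text{rules}}\ \sup_{\text{instances}}\mathcal R(w^k)\le\frac C{\sqrt k+\omega k}.$$

*The lower bound also holds for the best of the first $k$ iterates, and for rules that know the problem in advance.*

*Proof.* For the upper bound, use Theorem 4.4(i) with $\varepsilon=\tau\omega/120$. For the lower bound, use Theorem 5.2 with $K=k$ and $a=a_0/(\sqrt k+\omega k)$. Then $(\omega a+a^2)k\le2$. □

Finally, small parameters alone do not make (3.2) converge.

**Theorem 5.4.** *For every $\rho\in(0,1)$, there are an instance (5.1), a starting point, and parameters $\rho_{k,j}\in[0,\rho]$ such that all centers in (3.2) are positive and*

$$\limsup_{k\to\infty}\operatorname{dist}(z^k,\mathscr Z^*)>0.$$

*Proof.* We may assume $\rho\le1/10$. Let $a$ be small and $0<|\zeta^0|<\ell/2$. Set $\rho_{k,j}=\rho$ if $t_{k,j}>0$ and $|\zeta^k|<\ell/2$, and set $\rho_{k,j}=0$ otherwise.

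A step without inertia does not increase $|\zeta^k|$, by (3.4). Any other step at most doubles it. Hence $|\zeta^k|\le\ell$ for all $k$, and Lemma 5.1 always applies.

Suppose that $|\zeta^k|<\ell/2$ for all large $k$. For these $k$ we have $\rho_{k,j}t_{k,j}=\rho\max\{t_{k,j},0\}$. By (5.3),

$$\max_jt_{k+1,j}\ge\tfrac\vartheta2|\sin2\varphi_k|-O(a^2).$$

Adding the two equations (5.3) at the next index gives

$$t_{k+2}\ge\tfrac{\rho\vartheta}2|\sin2\varphi_k|-O(a^2).$$

Since $\rho M\le2/9$, equation (5.2) shows that $\varphi_k$ decreases at each step by an amount between $\vartheta/2$ and $2\vartheta$. Thus any $\lceil4\pi/\vartheta\rceil$ consecutive steps include a full turn, and at least $1/(3\vartheta)$ of them have $|\sin2\varphi_k|\ge\frac12$.

By (5.4), $\log|\zeta^k|$ grows by at least $\rho/12-O(a)>0$ over each such block, shifted by one step. This contradicts $|\zeta^k|\le\ell$. Hence $|\zeta^k|\ge\ell/2$ infinitely often. □

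## 6. The conclusion

The positivity requirement of the SQP term leads to coordinatewise inertial parameters. For parameters bounded away from one, their spread $\omega$ determines the best worst-case order of the residual, which is $1/(\sqrt k+\omega k)$. Any fixed positive spread allows acceleration, and it also allows nonconvergence. Algorithm 3.1 achieves the acceleration for all $\alpha,\gamma,\mu\in(0,1)$, without a summability assumption and without knowing an error bound constant. Our constants are large and have not been optimized, and we make no claim about practical performance.

## References

[1] B.S. He, H. Liu, Z. Wang, X. Yuan, A strictly contractive Peaceman–Rachford splitting method for convex programming, SIAM J. Optim. 24 (2014), 1011–1040.

[2] M. Li, X. Yuan, A strictly contractive Peaceman–Rachford splitting method with logarithmic-quadratic proximal regularization for convex programming, Math. Oper. Res. 40 (2015), 842–858.

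[3] A. Auslender, M. Teboulle, S. Ben-Tiba, Interior proximal and multiplier methods based on second order homogeneous kernels, Math. Oper. Res. 24 (1999), 645–668.

[4] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Anal. 9 (2001), 3–11.

[5] C. Chen, R.H. Chan, S. Ma, J. Yang, Inertial proximal ADMM for linearly constrained separable convex optimization, SIAM J. Imaging Sci. 8 (2015), 2239–2267.

[6] M. Dou, H. Li, X. Liu, An inertial proximal Peaceman–Rachford splitting method, Sci. China Math. 47 (2017), 333–348.

[7] A. Bnouhachem, X. Qin, An inertial proximal Peaceman–Rachford splitting method with SQP regularization for convex programming, J. Nonlinear Funct. Anal. 2020 (2020), Article ID 50.

[8] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, Proc. 39th International Conference on Machine Learning, 2022.

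[9] F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021), 405–418.

[10] D. Kim, Accelerated proximal point method for maximally monotone operators, Math. Program. 190 (2021), 57–87.

[11] R.I. Boţ, D.-K. Nguyen, Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$, SIAM J. Numer. Anal. 61 (2023), 2813–2843.

[12] R.I. Boţ, E. Chenchene, J.M. Fadili, Fast Krasnoselskii–Mann method with overrelaxation and preconditioners, arXiv:2411.18574.

[13] D. Sun, Y. Yuan, G. Zhang, X. Zhao, Accelerating preconditioned ADMM via degenerate proximal point mappings, SIAM J. Optim. 35 (2025), 1165–1193.

[14] D. Applegate, O. Hinder, H. Lu, M. Lubin, Faster first-order primal-dual methods for linear programming using restarts and sharpness, Math. Program. 201 (2023), 133–184.

[15] B. Liu, J. Cao, W. Yin, Z. Wen, Restarted reflected Halpern acceleration for augmented primal-dual methods, arXiv:2606.16552.

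[16] V.I. Utkin, Variable structure systems with sliding modes, IEEE Trans. Automat. Control 22 (1977), 212–222.

[17] P. Krejčí, Hysteresis, Convexity and Dissipation in Hyperbolic Equations, Gakkōtosho, Tokyo, 1996.

[18] K. Liang, L. Chen, B. Liu, Q. Liu, Cautious optimizers: improving training with one line of code, arXiv:2411.16085.

[19] T. Yoon, J. Kim, J.J. Suh, E.K. Ryu, Optimal acceleration for minimax and fixed-point problems is not unique, Proc. 41st International Conference on Machine Learning, 2024.

[20] G. Gu, J. Yang, Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems, SIAM J. Optim. 30 (2020), 1905–1921.

[21] S.M. Robinson, Some continuity properties of polyhedral multifunctions, Math. Programming Stud. 14 (1981), 206–214.
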